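# A NEARLY LINEAR LOWER BOUND FOR TESTING FOURIER SPARSITY AT CONSTANT DISTANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Boolean function is $s$-Fourier sparse if at most $s$ of its Fourier coefficients are nonzero. Ghosh, Maitra and Roy (ICLR 2026) gave an $\widetilde O(s^4)$-query tester for this property at constant Hamming distance, and stated a lower bound of $\Omega(s)$. We give a counterexample to the lemma on which that lower bound rests. To our knowledge, the best proved bound at constant distance is therefore still the $\Omega(\sqrt s)$ of Gopalan et al. (SICOMP 2011).

Our main result is that testing at distance $1/100$ requires $s^{1-o(1)}$ queries, even for adaptive testers with two-sided error, already on $(1+o(1))\log s$ variables. The exponent $1$ is optimal. The proof encodes integer-valued sparse functions as Boolean functions while keeping their zero coefficients exactly zero, and it handles adaptivity through a correlation inequality. We also show that the $\theta^{-4}$ term in the cost of the implicit coset sampler of Ghosh, Maitra and Roy is necessary on $n\ge\theta^{-2}$ variables.

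## 1 INTRODUCTION

Every function $f:\mathbb F_2^n\to\mathbb R$ has a unique expansion
$$f(x)=\sum_{\alpha\in\mathbb F_2^n}\widehat f(\alpha)\chi_\alpha(x),\qquad \chi_\alpha(x)=(-1)^{\langle\alpha,x\rangle}.$$
We call $f$ *$s$-sparse* if at most $s$ terms are nonzero. Sparsity governs the cost of many learning algorithms, so it is natural to ask whether checking it is much cheaper than learning. We show that the saving cannot be a polynomial factor below $s$.

> **Problem Statement:** Given $s$, $\epsilon$ and query access to $f:\mathbb F_2^n\to\{-1,+1\}$, accept if $f$ is $s$-sparse. Reject if $f$ is $\epsilon$-far, meaning that $\Pr_x[f(x)\ne h(x)]\ge\epsilon$ for every $s$-sparse Boolean $h$. In both cases the answer must be correct with probability at least $2/3$.

**Related Work.** Gopalan et al. (2011) introduced the problem. For constant $\epsilon$ they proved the bounds $\widetilde O(s^{14})$ and $\Omega(\sqrt s)$. Their sparse hard instances are random functions of $\log s$ parities. Such instances cannot give more, since this subclass is testable with $\widetilde O(\sqrt s)$ queries (Chen (2026)).

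Ghosh et al. (2026) reduced the upper bound to $\widetilde O(s^4)$. Their main tool is an implicit coset sampler for $\mathcal S_f(\theta)=\mathrm{span}\{\alpha:|\widehat f(\alpha)|\ge\theta\}$. It returns $\dim\mathcal S_f(\theta)$ and $\lambda$ samples using $\widetilde O(\theta^{-4}+\lambda\theta^{-2})$ queries. They also state an $\Omega(s)$ lower bound at distance $1/4$, by a reduction from matrix rank. The reduction needs low rank to imply low sparsity, and we show in Section 4 that this fails.

Under Euclidean distance, Yaroslavtsev & Zhou (2020) gave an $\widetilde O(s)$ upper bound and a non-adaptive $\Omega(\sqrt s)$ lower bound for real-valued functions. Ghosh & Roy (2025) study the tolerant form of that problem. A Euclidean lower bound does not by itself apply here, because our accepted functions must be both Boolean and exactly sparse.

**Our Contributions.** We prove two lower bounds:

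- **Testing:** the exponent at constant distance rises from $1/2$ to $1$.
- **Sampling:** the $\theta^{-4}$ term of the coset sampler is optimal up to logarithmic factors.

**Theorem 1.1 (Lower bound for testing).** *There is an absolute constant $C$ with the following property. Let $s$ be sufficiently large, let $\Lambda=C\sqrt{\log s}\,(\log\log s)^{3/2}$, and let $n\ge\log s+\Lambda$. Every adaptive, two-sided tester for $s$-sparsity on $\mathbb F_2^n$ at distance $1/100$ makes at least $s/2^{\Lambda}$ queries.*

**Theorem 1.2 (Lower bound for sampling).** *Let $\theta>0$ be sufficiently small and $n\ge\theta^{-2}$. Every adaptive algorithm that outputs $\dim\mathcal S_f(\theta)$ with probability at least $2/3$ for Boolean $f$ on $\mathbb F_2^n$ makes $\Omega(\theta^{-4})$ queries. This holds even under the promise that $\mathcal S_f(\theta)$ contains the whole Fourier support.*

The exponent in Theorem 1.1 cannot be raised. Appendix A combines known tools into an $O(s\log^2s)$-query tester for $\epsilon\ge1/s$. The complexity is thus $s^{1\pm o(1)}$ for every fixed $\epsilon\le1/100$. We do not decide whether the exact bound $\Omega(s)$ holds, or whether Theorem 1.1 extends to distance $1/4$.

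## 2 PRELIMINARIES

- Boolean functions take values in $\{-1,+1\}$. Logarithms are binary, and $\|\cdot\|_F$ is the Frobenius norm.
- For Boolean $f,h$ we have $\Pr[f\ne h]=(1-\langle f,h\rangle)/2$. Suppose that $\sum_{\alpha\notin S}\widehat f(\alpha)^2\ge1/25$ whenever $|S|\le s$. By Cauchy–Schwarz, $\langle f,h\rangle\le\sqrt{24/25}<0.98$ for every $s$-sparse Boolean $h$. Hence $f$ is $1/100$-far.
- For independent uniform signs $z_i$, Khintchine's inequality gives $\mathbb E|\sum_i a_iz_i|\ge\|a\|_2/\sqrt2$ (Szarek (1976)).
- For finite signed measures on $\mathbb Z^N$, the symbol $*$ denotes convolution and $\delta_c$ is the point mass at $c$.
- In Section 3, $b$ is a large even integer and $m$ is the least power of two with $m\ge3\sqrt{b\ln b}$. We set
$$N=2^b,\qquad J=b/2-m,\qquad q=\lfloor N/b^{11}\rfloor.$$
- Vectors $c\in\mathbb Z^N$ are indexed by $\mathbb F_2^b$, with unit vectors $e_\alpha$. We write $Hc(y)=\sum_\alpha c_\alpha\chi_\alpha(y)$. The *residue* of $c$ is the entire table $Hc\bmod 2^J$.

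## 3 LOWER BOUND FOR TESTING FOURIER SPARSITY

### 3.1 PROOF OUTLINE OF THEOREM 1.1

We start with $Hc$ for a vector $c$ of independent integers. As in the work of Raskhodnikova et al. (2009) on distinct elements, we use two laws with many equal moments. Under one, almost all entries are $0$. Under the other, almost all are $\pm1$.

Rounding $Hc$ to a Boolean function would destroy its zero coefficients. Instead, we encode each value as a Boolean function of extra variables. Almost all Fourier coefficients that the encoding uses depend *linearly* on the encoded value, so zeros survive. These coefficients also carry constant weight, which gives constant distance. We encode $m^2$ independent values together, so that occasional large values cost nothing.

The encoding is affordable only for numbers with far fewer than $b$ bits, whereas $Hc(y)$ has about $b/2$ bits. However, there are only $2^{o(N)}$ residues. We therefore subtract a sparse vector with the same residue as $c$, which clears the lowest $J$ bits of every value.

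This correction may reveal the residue to the tester. The main step is to show that the two laws stay indistinguishable even when the residue is given away.

### 3.2 PROOF OF THEOREM 1.1

An *observer* is a deterministic algorithm that receives the residue of $c$, adaptively reads at most $q$ values of $Hc$, and then accepts or rejects.

**Lemma 3.1.** *There are distributions $\rho_0,\rho_1$ on $\mathbb Z^N$, each with independent symmetric coordinates, such that:*

*(a) Except with probability $O(b^{12}/N)$, the following hold. Under either distribution, $\|c\|_2^2\le1.1N$. Under $\rho_0$, at most $N/b$ entries are nonzero. Under $\rho_1$, at most $N/b$ entries lie outside $\{-1,+1\}$.*

*(b) The acceptance probabilities of any observer under $\rho_0$ and $\rho_1$ differ by at most $2(96/b)^b$.*

Let $\mathcal V$ be the set of $m\times m$ matrices $V$ with entries in $4^{-m}\mathbb Z$ and $\|V\|_F\le0.49$.

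**Lemma 3.2.** *There are integers $a=O(m\log b)$ and $K$, pairwise disjoint sets $U_0,U_{ij}\subseteq\mathbb F_2^a$ for $i,j\in[m]$, and signs $\sigma(u)$, with $|U_{ij}|=K$ and $|U_0|\le K/b$, such that the following holds. For every $V\in\mathcal V$, some Boolean function $\Phi_V$ on $\mathbb F_2^a$ has Fourier support in $U_0\cup\bigcup_{i,j}U_{ij}$ and satisfies*
$$\widehat{\Phi_V}(u)=\sigma(u)V_{ij}/\sqrt K\qquad(u\in U_{ij}).$$

We first derive the theorem from these two lemmas.

*Proof of Theorem 1.1.* **Parameters.** Put $W=m^2KN$, so that $2^b\le W\le2^{b+O(m\log b)}$. Choose the largest even $b$ for which $W\le10s$. By maximality, $N\ge s\,2^{-O(m\log b)}$.

Multiplying every $\Phi_V$ by $(-1)^{x'x''}$, on two fresh variables, preserves the Fourier properties in Lemma 3.2 with $4K$ in place of $K$. Repeat this until
$$10s\le W<40s.$$
The functions below then have at most $\log s+O(m\log b)$ variables, and dummy variables handle larger $n$. Since $m\log b=O(\sqrt{\log s}\,(\log\log s)^{3/2})$, it suffices to rule out a tester with $q$ queries.

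**Bounded arrays.** For an array $\mathbf c=(c^{ij})_{i,j\in[m]}$ of vectors in $\mathbb Z^N$, let $H\mathbf c(y)$ be the matrix with entries $Hc^{ij}(y)$. Call $\mathbf c$ *bounded* if $\|H\mathbf c(y)\|_F\le1.1m\sqrt N$ for every $y$. Call it *tame* if, in addition, each $c^{ij}$ has at most $N/b$ nonzero entries.

Draw the $c^{ij}$ independently, either all from $\rho_0$ or all from $\rho_1$. We claim that $\mathbf c$ is bounded with probability $1-o(1)$. Condition on the absolute values of all entries. By Lemma 3.1(a), we may assume $\|c^{ij}\|_2^2\le1.1N$ for all $i,j$.

For fixed $y$, the variables $X_{ij}=Hc^{ij}(y)/\sqrt{1.1N}$ are independent weighted sums of uniform signs, so $\mathbb E e^{\zeta X_{ij}}\le e^{\zeta^2/2}$. Averaging over a centered Gaussian $\zeta$ of variance $1/11$ gives $\mathbb E e^{X_{ij}^2/22}\le\sqrt{1.1}$. Hence
$$\Pr\Big[\sum_{i,j}X_{ij}^2>1.1m^2\Big]\le\big(\sqrt{1.1}\,e^{-0.05}\big)^{m^2}=e^{-\Omega(m^2)}.$$
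Since $m^2\ge9b\ln b$, a union bound over $y$ proves the claim.

**The instances.** For each array of residues attained by a tame array, fix one tame representative. Given $\mathbf c$, let $\mathbf d$ be the representative of its residues, if one exists. Set
$$\kappa=\frac{7}{32m\sqrt N},\qquad V(y)=\kappa\big(H\mathbf c(y)-H\mathbf d(y)\big),\qquad f(x,y)=\Phi_{V(y)}(x).$$
The entries of $V(y)$ are multiples of $\kappa2^J=7/(32m2^m)$, which lies in $4^{-m}\mathbb Z$. If $\mathbf c$ is bounded, then $\|V(y)\|_F\le2.2\cdot7/32<0.49$. In that case $f$ is a well-defined Boolean function, and
$$\widehat f(u,\alpha)=\frac{\sigma(u)\kappa}{\sqrt K}\big(c^{ij}_\alpha-d^{ij}_\alpha\big)\qquad(u\in U_{ij}).\tag{1}$$
It has at most $|U_0|N\le W/b$ other nonzero coefficients.

Suppose a $q$-query tester exists, and consider the following procedure. If $\mathbf d$ does not exist, reject. Otherwise run the tester, answering each query $(x,y)$ with $\Phi_{V(y)}(x)$, and reject if a queried $V(y)$ lies outside $\mathcal V$.

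**Under $\rho_0$.** With probability $1-o(1)$ the array $\mathbf c$ is tame, so $\mathbf d$ exists. By (1), $f$ has at most $2W/b+W/b\le s$ nonzero coefficients. The procedure accepts with probability at least $2/3-o(1)$.

**Under $\rho_1$.** With probability $1-o(1)$, the array is bounded and each $c^{ij}$ has at most $N/b$ entries outside $\{-1,+1\}$. If $\mathbf d$ does not exist, the procedure rejects. Otherwise (1) gives at least $(1-2/b)W$ coefficients with square $\kappa^2/K=(7/32)^2/W$. Since $s\le W/10$, the weight outside any $s$ characters is at least
$$(0.9-2/b)(7/32)^2>1/25.$$
Thus $f$ is $1/100$-far, and the procedure accepts with probability at most $1/3+o(1)$.

**The contradiction.** Change the law of the $c^{ij}$ from $\rho_0$ to $\rho_1$, one vector at a time. Once the other vectors and the tester's coins are fixed, the procedure is an observer of the remaining vector. By Lemma 3.1(b), the two acceptance probabilities differ by at most $2m^2(96/b)^b=o(1)$. This contradicts the bounds above. □

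### 3.3 PROOF OF LEMMA 3.1

For $Q\subseteq\mathbb F_2^b$, define the subgroup
$$\Gamma_Q=\{c\in\mathbb Z^N:\ Hc\equiv0\pmod{2^J},\ \ Hc(y)=0\text{ for all }y\in Q\}.$$
The inputs reaching a given leaf of an observer form a coset of $\Gamma_Q$, where $Q$ is the set queried on the way. For a finite signed measure $\pi$, put
$$\|\pi\|_*=\sup_{\text{observers}}\ \sum_{\text{leaves }X}|\pi(X)|.$$
This is a seminorm. It is at most $\|\pi\|_1$, and $\|\rho_0-\rho_1\|_*$ bounds every observer's advantage. The next lemma adapts the adaptive-attack norm of Vaudenay (1999).

**Lemma 3.3.** $\|\pi*\pi'\|_*\le\|\pi\|_*\|\pi'\|_*$.

*Proof.* For a coset $X$ of $\Gamma_Q$, define
$$v_0^\pi(Q,X)=|\pi(X)|,\qquad v_{j+1}^\pi(Q,X)=\max_y\sum_{X'\subseteq X}v_j^\pi(Q\cup\{y\},X'),$$
where $X'$ ranges over cosets of $\Gamma_{Q\cup\{y\}}$. Then $\|\pi\|_*=\sum_Xv_q^\pi(\emptyset,X)$. We show by induction on $j$ that
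$$v_j^{\pi*\pi'}(Q,X)\le\sum_{Y+Z=X}v_j^\pi(Q,Y)\,v_j^{\pi'}(Q,Z),$$
where $Y,Z$ range over cosets of $\Gamma_Q$.

For $j=0$ this is the triangle inequality. For the inductive step, fix $y$ and write $Q'=Q\cup\{y\}$. Summing the hypothesis over $X'\subseteq X$ gives the upper bound
$$\sum_{Y+Z=X}\Big(\sum_{Y'\subseteq Y}v_j^\pi(Q',Y')\Big)\Big(\sum_{Z'\subseteq Z}v_j^{\pi'}(Q',Z')\Big).$$
Each bracket is at most the corresponding $v_{j+1}$, whatever $y$ is. This completes the induction. Now take $j=q$ and $Q=\emptyset$, and sum over $X$. □

We next add sparse noise. Let $\tau=b^{-3}$. Let $\mu$ be the law on $\mathbb Z^N$ with independent coordinates, each a sum of $\mathrm{Poisson}(\tau)$ many uniform signs. Its characteristic function is $e^{-\tau E(\phi)}$, where $E(\phi)=\sum_\alpha(1-\cos\phi_\alpha)$.

For a subgroup $\Gamma\le\mathbb Z^N$, let $\Gamma^\perp\le(\mathbb R/2\pi\mathbb Z)^N$ be its annihilator, with Haar probability measure. Fourier inversion gives
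$$p(c):=\mu(c+\Gamma)=\int_{\Gamma^\perp}\cos(c\cdot\phi)\,e^{-\tau E(\phi)}\,d\phi.\tag{2}$$
Write $\langle\cdot\rangle$ for expectation under the density $e^{-\tau E}/p(0)$ on $\Gamma^\perp$.

The following is a form of the inequality of Ginibre (1970), and we include his argument. Related inequalities appear in Regev & Stephens-Davidowitz (2017) and Price (2017). It is useful here because it holds on *every* coset, however that coset was selected.

**Lemma 3.4.** *For all $c,e\in\mathbb Z^N$, we have $p(c+e)+p(c-e)\ge2p(c)p(e)/p(0)$.*

*Proof.* By (2), the claim is that $\cos(c\cdot\phi)$ and $\cos(e\cdot\phi)$ have nonnegative covariance under $\langle\cdot\rangle$.

First consider a density on the whole torus proportional to $w(\phi)=\exp\sum_ja_j\cos(v_j\cdot\phi)$, with finitely many $a_j\ge0$ and $v_j\in\mathbb Z^N$. The covariance is a positive multiple of
$$\iint\big(\cos(c\cdot\phi)-\cos(c\cdot\phi')\big)\big(\cos(e\cdot\phi)-\cos(e\cdot\phi')\big)w(\phi)w(\phi')\,d\phi\,d\phi'.$$
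Substitute $\phi=x+y$ and $\phi'=x-y$. This map is a surjective endomorphism of the product torus, so it preserves Haar measure. The integrand becomes
$$4\sin(c\cdot x)\sin(e\cdot x)\sin(c\cdot y)\sin(e\cdot y)\exp\Big(2\sum_ja_j\cos(v_j\cdot x)\cos(v_j\cdot y)\Big).$$
Expanding the exponential gives a nonnegative combination of terms $G(x)G(y)$. Each integrates to a square.

Now take $w$ proportional to $e^{-\tau E(\phi)}\exp(\beta\sum_g\cos(g\cdot\phi))$, where $g$ ranges over a finite generating set of $\Gamma$. The second factor is invariant under $\Gamma^\perp$ and is maximized exactly there. After normalization, it converges weakly to Haar measure on $\Gamma^\perp$ as $\beta\to\infty$. The claim follows in the limit. □

**Lemma 3.5.** *Let $\Delta_\alpha=\delta_{e_\alpha}+\delta_{-e_\alpha}-2\delta_0$. Then $\|\mu*\Delta_\alpha\|_*\le12b^{-7}$.*

*Proof.* We first count residues. Viewing $y$ in $\{0,1\}^b$,
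$$\chi_\alpha(y)=\sum_{T\subseteq\mathrm{supp}(\alpha)}(-2)^{|T|}\prod_{i\in T}y_i.$$
So $Hc\bmod2^J$ is a multilinear polynomial of degree less than $J$. By Hoeffding's inequality, there are at most $Ne^{-2m^2/b}\le Nb^{-18}$ such monomials. Hence there are at most $2^{Nb^{-17}}$ residues.

Fix any $Q$ with $|Q|\le q$, and take $\Gamma=\Gamma_Q$. By Markov's inequality, $\mu$ gives mass at least $1/2$ to the vectors with $\|c\|_1\le N$. These vectors meet at most $2^{Nb^{-17}}(2N+1)^q$ cosets. By (2), $p(0)\ge p(c)$ for all $c$. Therefore
$$\ln(1/p(0))\le1+Nb^{-17}+q\ln(2N+1)\le3Nb^{-10}.$$

As in the analysis of transitive codes (Kudekar et al. (2017)), symmetry spreads this cost evenly over the coordinates. Translating the indices of $c$ multiplies $Hc$ by a character, so it preserves both $\Gamma_Q$ and $\mu$. Thus $p(e_\alpha)$ does not depend on $\alpha$. By Jensen's inequality,
$$\tau N\Big(1-\frac{p(e_\alpha)}{p(0)}\Big)=\langle\tau E\rangle\le\ln\langle e^{\tau E}\rangle=\ln\frac1{p(0)}.$$
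So $p(e_\alpha)/p(0)\ge1-3b^{-7}$.

Lemma 3.4 now gives $(\mu*\Delta_\alpha)(X)\ge-6b^{-7}\mu(X)$ at every leaf $X$ of every observer. The negative leaf masses thus total at most $6b^{-7}$ in absolute value. All leaf masses sum to zero, so the same bound holds for the positive ones. □

The last ingredient is a pair of laws with equal moments. We use nodes at squares, as in the dual polynomial of Špalek (2008).

**Lemma 3.6.** *There are symmetric distributions $\nu_0,\nu_1$ on $\mathbb Z\cap[-b^3,b^3]$ whose first $2b$ moments agree. Their second moment is $1+O(b^{-2})$, and both $\nu_0(\{0\})$ and $\nu_1(\{-1,+1\})$ are $1-O(b^{-2})$.*

*Proof.* Put $u_j=b^4j^2$ and
$$\omega(u)=u(1-u)(1-u/b^2)\prod_{j=1}^b(1-u/u_j).$$
Give each root $u$ the weight $1/\omega'(u)$. Lagrange interpolation shows that $\sum_uu^k/\omega'(u)=0$ for $0\le k\le b+1$. Splitting each weight equally between $\pm\sqrt u$ gives a symmetric signed measure on $\mathbb Z$ whose moments of orders $0,\dots,2b$ vanish.

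The weights at $u=0$, $1$ and $b^2$ are, respectively,
$$1,\qquad-1+O(b^{-2}),\qquad b^{-2}\big(1+O(b^{-2})\big).$$
For the remaining roots, note that
$$\prod_{l\in[b],\,l\ne j}\Big|1-\frac{j^2}{l^2}\Big|=\frac{(b-j)!\,(b+j)!}{2\,b!^2}\ge\frac12.$$
Hence $|\omega'(u_j)|\ge\frac12(u_j-1)(u_j/b^2-1)\ge b^6j^4/8$. In absolute value, these roots contribute $O(b^{-6})$ to the mass and $O(b^{-2})$ to the second moment.

The positive and negative parts therefore have the same mass $1+O(b^{-2})$. Normalize them to get $\nu_0$ and $\nu_1$. The weight at $u=b^2$ is positive, so $\nu_1$ has second moment $1+O(b^{-2})$. The second moment of $\nu_0$ is the same. □

*Proof of Lemma 3.1.* Set $\rho_i=\nu_i^{\otimes N}*\mu^{*b}$. A coordinate of $\mu^{*b}$ has variance $b^{-2}$ and is nonzero with probability at most $b^{-2}$. So a coordinate of $\rho_i$ has second moment $1+O(b^{-2})$ and fourth moment $O(b^{12})$. With probability $1-O(b^{-2})$ it is $0$ under $\rho_0$ and $\pm1$ under $\rho_1$. Chebyshev's inequality gives (a).

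For (b), consider the polynomial $\sum_x(\nu_0-\nu_1)(x)z^{x+b^3}$. It has degree at most $2b^3$, coefficient $\ell_1$-norm at most $2$, and a zero of order at least $2b$ at $z=1$. Each division by $1-z$ takes partial sums of the coefficients, so it multiplies the norm by at most $2b^3$. Therefore
$$\nu_0-\nu_1=(\delta_1+\delta_{-1}-2\delta_0)^{*b}*\xi,\qquad\|\xi\|_1\le2(4b^6)^b.$$
Replacing $\nu_0$ by $\nu_1$ one coordinate at a time gives
$$\rho_0-\rho_1=\sum_\alpha\xi_\alpha*(\mu*\Delta_\alpha)^{*b}$$
for signed measures $\xi_\alpha$ with $\|\xi_\alpha\|_1\le\|\xi\|_1$. By Lemmas 3.3 and 3.5,
$$\|\rho_0-\rho_1\|_*\le2N(4b^6)^b(12b^{-7})^b=2(96/b)^b.\qquad\square$$

### 3.4 PROOF OF LEMMA 3.2

**A bounded function with prescribed coefficients.** Let $z,z'$ be independent and uniform in $\{-1,+1\}^m$. For any real matrix $B$, two uses of Khintchine's inequality and the convexity of the norm give
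$$\mathbb E|z^TBz'|\ge\frac{\mathbb E\|B^Tz\|_2}{\sqrt2}\ge\frac1{\sqrt2}\Big(\sum_j\big(\mathbb E|(B^Tz)_j|\big)^2\Big)^{1/2}\ge\frac{\|B\|_F}2.$$
So for $V\in\mathcal V$, the functional $z^TBz'\mapsto\sum_{i,j}B_{ij}V_{ij}$ has norm at most $0.98$ on this subspace of $L_1$. By Hahn–Banach, there is a function $\psi(z,z')$ with $|\psi|\le0.98$ and $\mathbb E[\psi z_iz'_j]=V_{ij}$. Replace $\psi$ by its part that is odd in $z$ and odd in $z'$. This preserves both properties.

**Making it Boolean.** Round the values of $\psi$ toward zero to multiples of $4^{-m}$. The coefficient of $z_iz'_j$ becomes $V_{ij}-\eta_{ij}$, where $|\eta_{ij}|\le4^{-m}$ and $\eta_{ij}\in16^{-m}\mathbb Z$. Add $\sum_{i,j}\eta_{ij}z_iz'_j$ to restore these coefficients. The new $\psi$ is still odd in each argument. Its values lie in $16^{-m}\mathbb Z$ and have modulus at most $0.98+m^24^{-m}\le1$.

Every such value is the mean of a Boolean function of $4m+1$ further signs $w$. Choose a Boolean $\Psi(z,z',w)$ with $\mathbb E_w\Psi=\psi$, first where $z_1=z'_1=1$ and then elsewhere by oddness. Every monomial of $\Psi$ has odd degree in $z$ and in $z'$. Its only monomials of degree at most two are therefore the $z_iz'_j$, with coefficients $V_{ij}$.

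Multiply $\Psi$ by the product of all its $M=6m+1$ variables. The result $\Psi'$ is Boolean and has degree at most $M-2$. Its coefficients of degree $M-2$ are the $V_{ij}$, on $m^2$ monomials that do not depend on $V$.

**Multiplying the top coefficients.** Choose $k=4^\ell\in[b^3,4b^3)$, and let
$$g(x)=(-1)^{x_0+x_1x_2+\dots+x_{2\ell-1}x_{2\ell}}.$$
This function has mean zero and exactly $k$ nonzero coefficients, all of modulus $k^{-1/2}$. On $M$ disjoint blocks of variables, define
$$\Phi_V(x^1,\dots,x^M)=\Psi'\big(g(x^1),\dots,g(x^M)\big).$$
The number of variables is $a=M(2\ell+1)=O(m\log b)$.

A monomial of degree $j$ expands into $k^j$ characters, with coefficients $\pm k^{-j/2}$. Since $g$ has mean zero, distinct monomials give disjoint sets of characters. Let $U_{ij}$ be the set arising from the monomial that carries $V_{ij}$, so that $K=k^{M-2}$. Let $U_0$ collect the characters arising from all monomials of smaller degree. For large $b$ we have $M^3\le b^2$, and so
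$$|U_0|=\sum_{j\ge3}\binom Mjk^{M-j}\le K\,\frac{M^3}k\sum_{j\ge3}\frac1{j!}\le\frac Kb.\qquad\square$$

## 4 MATRIX RANK AND THE COSET SAMPLER

We first explain the gap in the earlier lower bound. Let $\varphi:\mathbb F_2^{\log r}\to\mathbb F_2^r$ list a basis, let $L\in\mathbb F_2^{r\times r}$, and put $g_L(x,y)=(-1)^{\langle Lx,\varphi(y)\rangle}$. Lemma 4.2 of Ghosh et al. (2026) asserts that $g_L$ has sparsity at most $r\cdot\mathrm{rank}(L)$. Its proof bounds the number of distinct vectors $L^T\varphi(y)$ by the dimension of their span.

**Example 4.1.** Let $r\ge16$ be a power of two. A subspace of dimension $r/4$ has at least $r$ elements. We may therefore choose $L$ of rank $r/4$ for which all the vectors $L^T\varphi(y)$ are distinct. Then
$$g_L(x,y)=\sum_{y_0}\mathbf 1[y=y_0]\,\chi_{L^T\varphi(y_0)}(x)$$
has $r^2$ nonzero coefficients of modulus $1/r$, exactly as in the full-rank case. The asserted bound is $r^2/4$.

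Changing the matrices cannot repair the reduction. The sparsity of $g_L$ depends only on which of the $r$ characters $g_L(\cdot,y)$ coincide. Evaluating them at $O(\log r)$ common random points reveals this, at a cost of $\widetilde O(\sqrt s)$ queries for $s=r^2/4$.

A rank problem does give the right bound for the sampler, if the players hold separate sets of vectors. We use the following case of Theorem 1.8 of Sherstov & Storozhenko (2024).

**Theorem 4.2.** *Suppose Alice and Bob hold $k$-dimensional subspaces $S,T\le\mathbb F_2^{2k}$, where $k\ge2$. Distinguishing $\dim(S+T)=\lceil3k/2\rceil$ from $\dim(S+T)=2k$ with error at most $1/3$ requires $\Omega(k^2)$ bits of public-coin communication.*

### 4.1 PROOF OF THEOREM 1.2

Let $k$ be the largest odd integer with $k\le1/(8\theta^2)$. Alice chooses a basis $\alpha_1,\dots,\alpha_k$ of $S$ and sets $F_S=\mathrm{Maj}(\chi_{\alpha_1},\dots,\chi_{\alpha_k})$. Bob defines $F_T$ in the same way from a basis $\beta_1,\dots,\beta_k$ of $T$. Consider the Boolean function of $2k+2\le n$ variables
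$$f(x,w,z)=\frac{1+(-1)^w}2F_S(x)+\frac{1-(-1)^w}2(-1)^zF_T(x).$$
One of the players can answer any query to $f$ alone, so a query costs one bit.

Each linear coefficient of majority equals $2^{1-k}\binom{k-1}{(k-1)/2}\ge1/\sqrt{2k}$. Hence, for $\gamma\in\mathbb F_2$, the coefficients of $f$ at $(\alpha_i,\gamma,0)$ and $(\beta_i,\gamma,1)$ have modulus at least $1/\sqrt{8k}\ge\theta$. Majority is odd, so the span of these vectors contains the whole Fourier support, and the promise holds.

The dimension of this span lies between $\dim(S+T)$ and $\dim(S+T)+2$. For large $k$, computing it solves the problem in Theorem 4.2. This takes $\Omega(k^2)=\Omega(\theta^{-4})$ queries. □

## A TIGHTNESS OF THE EXPONENT

We combine the restrict-and-learn design of Haviv & Regev (2015) with the coefficient rounding of Gopalan et al. (2011). We use two of their results.

- An $s$-sparse Boolean function of $d$ variables can be learned exactly, with high constant probability, from $O(ds\log s)$ uniform examples (Haviv & Regev, Corollary 1.2).
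- The coefficients of an $s$-sparse Boolean function are multiples of $\gamma=2^{-\lceil\log s\rceil}$ (Gopalan et al.).

**Proposition A.1.** *For $s\ge2$ and $\epsilon\ge1/s$, there is a non-adaptive tester for $s$-sparsity that makes $O(s\log^2s)$ queries.*

*Proof.* Let $d=\lceil C_0\log s\rceil$ for a large constant $C_0$. Choose a uniformly random affine map $A(u)=Bu+x_0$ from $\mathbb F_2^d$ to $\mathbb F_2^n$, and run the learner on $f\circ A$. Accept if it returns an $s$-sparse Boolean function that agrees with $f\circ A$ at $48/\gamma$ fresh random points. If $f$ is $s$-sparse, then so is $f\circ A$, which gives completeness.

Now let $f$ be $1/s$-far. Put $S=\{\alpha:|\widehat f(\alpha)|\ge\gamma^2/1000\}$, so that $|S|=O(s^4)$. Write $f=f_S+r$, where $f_S$ is the part of the expansion on $S$. Define $g$ by rounding each coefficient of $f$ to a nearest multiple of $\gamma$. Its Fourier support lies in $S$, and it does not depend on $A$. Each of the following events has probability at least $0.99$.

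1. *The map $B^T$ is injective on $(S+S)\cup\{0\}$, and hence on $S$.* This follows from a union bound.
2. *All coefficients of $r\circ A$ have modulus at most $\gamma/8$.* The sum of their fourth powers is the average product of $r\circ A$ over $u,u+v,u+w,u+v+w$. Separating the linearly dependent pairs $v,w$ bounds its expectation by
$$\sum_\alpha\widehat r(\alpha)^4+3\cdot2^{-d}(1+|S|)^4\le2\gamma^4/10^6.$$
Now apply Markov's inequality.
3. *If $g$ is Boolean and $s$-sparse, then $f\circ A$ and $g\circ A$ are at distance at least $1/(2s)$.* This follows from pairwise independence and Chebyshev's inequality.

Suppose all three events hold and some $s$-sparse Boolean $h$ is within distance $\gamma/16$ of $f\circ A$. The coefficients of $h$ are multiples of $\gamma$ and lie within $\gamma/4$ of those of $f_S\circ A$. By event 1, this forces $h=g\circ A$. Event 1 then shows that $g$ is $s$-sparse. It also shows that $g^2-1=0$, because $(g^2-1)\circ A=0$. This contradicts event 3.

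The tester therefore accepts with probability at most $0.03+e^{-3}<1/3$. □
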